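# Worst-Case Sample Complexity of Learning Multi-Value Opinions in Incorrectly Known Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many users must be sampled to estimate the spread of $k$ ordered opinions when the learner's copy of the social network contains errors. For an exactly known network, previous work answered this question in terms of its Natarajan dimension. We suppose instead that the true network has dimension at most $d$, and that the learner's copy has at most $t$ spurious edges and $r$ missing edges. For $k,d\ge2$ and $n\ge(d+t+r)^2$, we prove that the worst-case realizable sample complexity over $n$-node networks is
$$\Theta\left(\frac{d+t\log\min\{k,d\}+\lfloor r/2\rfloor\log n+\log(1/\delta)}{\varepsilon}\right).$$
Here the error $\varepsilon$ and failure probability $\delta$ are at most $1/100$, and the learner knows $d,t,r$ and may output any labeling. We first construct networks in which spurious edges hide permutations of the opinions, which forces the factor $\log\min\{k,d\}$. We next show that two missing edges force a dependence on network size. Finally, we prove an upper bound for all networks that matches these constructions.

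**Keywords:** PAC Learning · Opinion Estimation · Social Network · Important Cuts

## 1 Introduction

Announcements on social network services are often revised, so different users end up holding different versions of the same information. An organization that wants to know who holds which version can poll a few users and use the network to infer the rest. However, its record of the network is rarely exact. A recorded follower may have muted the sender, and two users may communicate through a channel that is not recorded.

Conitzer et al. [7] studied this inference problem for binary opinions in the probably approximately correct (PAC) framework. Shinoda, Sakurai, and Oyama [15] extended it to $k$ ordered opinions, where a stronger opinion overwrites a weaker one along each directed edge. They determined the Natarajan dimension $d$ of a network and showed that about $d/\varepsilon$ samples are necessary and sufficient. They left open the sample size needed when the learner's network is incorrect and when some agents pass on false opinions.

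Suppose that the learner's network has $n$ nodes, contains $t$ edges that do not exist, and lacks $r$ edges that do. A union bound over all possible corrections replaces $d$ by $O(d+(t+r)\log n)$. One might hope to improve this to $O(d+t+r)$, so that each error costs only a constant. For binary opinions and spurious edges, this essentially follows from a theorem of Anand et al. [1].

Here, we show that such an improvement is impossible in general, and we determine how far one can go. For $k,d\ge2$ and $n\ge(d+t+r)^2$, the quantity that replaces $d$ in the worst case is, up to an absolute constant factor,
$$d+t\log\min\{k,d\}+\lfloor r/2\rfloor\log n.$$
The second term comes from our main construction. A spurious edge costs a constant for binary opinions, but it can cost order $\log k$ for $k\le d$ opinions. It never costs more, however large the network is. Missing edges behave differently: the bound is independent of $n$ with one missing edge, but not with two. We also show that $t\le d$ agents who pass on false opinions have the same worst-case cost as $t$ spurious edges. Our bounds concern samples and not running time.

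Section 2 reviews related work, and Section 3 collects the facts about PAC learning that we need. Section 4 defines the model. We give the lower-bound constructions in Section 5. In Section 6, we prove the upper bound and derive the sample complexity.

## 2 Previous Work

Conitzer et al. also considered random networks and gave a nearly sample-optimal algorithm for those that are sufficiently stable [7]. The errors in our model are arbitrary but limited in number. Chistikov et al. studied the different task of learning the network itself from opinion updates [6].

Kleinberg showed that the node sets cut off by $t$ edge failures in a connected undirected graph have Vapnik-Chervonenkis (VC) dimension $O(t)$ [12]. Feige and Mahdian obtained a linear bound for node failures [11], and Blum et al. applied Kleinberg's result to learning with minimum cuts [3].

Anand et al. extended this line of work to directed graphs, and their paper is technically the closest to ours [1]. They showed that, as $t$ failures vary, a fixed source can reach at most $4^t\binom{s}{\le 2t}$ different subsets of $s$ terminals. Applying this separately to the $k-1$ thresholds between opinions incurs a term of order at least $kt$. We use their key lemma (Lemma 2 below), but treat all thresholds together.

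Marx introduced the important separators on which these bounds rest [13]. Chen et al. used them to separate nested terminal sets one after another [5]. Our upper bound follows that pattern. It must also preserve the connections that survive the failures, and this is where the logarithmic factor enters.

Eisenstat and Angluin showed that taking unions of many concepts can raise the VC dimension by an extra logarithmic factor [10]. Our first construction uses a related mechanism, in which each of many parts selects one small set from a list. The result of Anand et al. rules out this effect for reachability from a single source. We show that ordered opinions produce it.

## 3 PAC Learning

Logarithms are to base 2, and $\binom{s}{\le a}=\sum_{i=0}^{a}\binom si$.

### 3.1 Sample complexity and dimensions

Let $V$ be a finite set, $W=\{0,\dots,k-1\}$, and $\mathcal H\subseteq W^V$. A learner receives independent samples $(v,f(v))$, where $f\in\mathcal H$ and the distribution $\mathcal D$ of $v$ are unknown. It outputs some $h\in W^V$. We write $m_L(\mathcal H;\varepsilon,\delta)$ for the least sample size with which some learner achieves $P_{\mathcal D}(h(v)\ne f(v))\le\varepsilon$ with probability at least $1-\delta$, for all $f$ and $\mathcal D$.

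A family of sets *shatters* $S$ if its intersections with $S$ give all subsets of $S$. For $g:S\to\mathbb Z$, put
$$U_g(h)=\{v\in S: h(v)>g(v)\}.$$

**Definition 1.** Each of the following dimensions is the largest size of a set $S\subseteq V$ with the stated property.

- *Natarajan dimension* $d_N(\mathcal H)$: there are two distinct labels for each $v\in S$ such that every way of choosing between them is realized by some $h\in\mathcal H$.
- *Graph dimension* $d_G(\mathcal H)$: for some $g$, the sets $\{v\in S:h(v)=g(v)\}$ with $h\in\mathcal H$ shatter $S$.
- *Pseudo-dimension* $d_P(\mathcal H)$: for some $g$, the sets $U_g(h)$ with $h\in\mathcal H$ shatter $S$. Such a $g$ necessarily takes values in $\{0,\dots,k-2\}$.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that, for $0<\varepsilon,\delta\le1/100$,*
$$C_1\frac{d_N(\mathcal H)+\log(1/\delta)}{\varepsilon}\le m_L(\mathcal H;\varepsilon,\delta)\le C_2\frac{d_G(\mathcal H)+\log(1/\delta)}{\varepsilon},$$
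*where the left inequality assumes $d_N(\mathcal H)\ge2$.*

The left inequality can be found in [9]. The right one is due to Asilis et al. [2].

### 3.2 Comparing the dimensions

By the binomial theorem,
$$\binom{s}{\le a}\le\sum_{i=0}^s\binom si4^{a-i}=4^a(5/4)^s\le 2^{2a+s/3}.\tag{1}$$
We record two standard consequences.

**Lemma 1.** *(i) A family of at least $2^{s/2}$ subsets of an $s$-element set shatters a set of size at least $s/12$. (ii) $d_G(\mathcal H)\le12\,d_P(\mathcal H)$.*

*Proof.* (i) Let $a$ be the largest size of a shattered set. Sauer's lemma [14] bounds the size of the family by $\binom{s}{\le a}$. Thus (1) gives $s/2\le2a+s/3$.

(ii) Let $S$ and $g$ witness the Graph dimension. The set on which $h=g$ is $U_{g-1}(h)\setminus U_g(h)$. Hence one of the families $\{U_{g-1}(h)\}_h$ and $\{U_g(h)\}_h$ has at least $2^{|S|/2}$ members, and (i) applies. □

## 4 Problem Setting

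Let $G=(V,E)$ be a finite directed graph. An edge $(u,v)$ has *tail* $u$ and *head* $v$. We write $u\to v$ if there is a directed path, possibly of length zero, from $u$ to $v$. As in [15], the possible opinions after propagation form the class
$$\mathcal H(G)=\{h\in W^V: h(u)\le h(v)\text{ for all }(u,v)\in E\}.$$

By a *component* we mean a strongly connected component. Reachability partially orders the components. Let $d^{(k)}(G)$ be the largest size of a union of $k-1$ antichains in this order. Equivalently, it is the largest number of components among which there is no chain of $k$ elements. Shinoda et al. showed that this number is both the Natarajan and the Graph dimension of $\mathcal H(G)$ [15, Proposition 1]. It is at most the number of components.

**Definition 2.** A network $G^*=(V,E^*)$ is *$(d,t,r)$-admissible* for $G$ if
$$d^{(k)}(G^*)\le d,\qquad |E\setminus E^*|\le t,\qquad |E^*\setminus E|\le r.$$
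Edges in $E\setminus E^*$ are *spurious*, and edges in $E^*\setminus E$ are *missing*. The class $\mathcal H(G;d,t,r)$ is the union of $\mathcal H(G^*)$ over all admissible $G^*$.

The learner is given $G$ and the bounds $d,t,r$. Opinions propagate in an unknown admissible network, so the target belongs to $\mathcal H(G;d,t,r)$. A learner who was told the true network would face a class of dimension at most $d$. Any excess over $d$ is therefore caused by the errors.

*Example 1.* Take nodes $z_0,z_1,v_1,\dots,v_t$, and join each $v_i$ to both $z_0$ and $z_1$ in both directions. Given $T\subseteq\{1,\dots,t\}$, delete $(v_i,z_0)$ for $i\in T$ and $(z_1,v_i)$ for $i\notin T$. The resulting network has two components. It permits label 1 on $z_1$ and the $v_i$ with $i\in T$, and label 0 elsewhere. Hence $d_N(\mathcal H(G;d,t,0))\ge t$ for all $k,d\ge2$.

## 5 Lower Bounds for Incorrect Networks

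### 5.1 Spurious edges

In Example 1, each spurious edge hides one bit. With many opinions, it can hide more.

**Proposition 1.** *Let $\kappa=\min\{k,d,t\}\ge8$. There is a graph $G$ with at most $t^2$ nodes such that*
$$d_N(\mathcal H(G;d,t,0))\ge\frac{t\log\kappa}{384}.$$
*The bound is attained using only true networks whose components form a chain of at most $\kappa$ elements.*

For instance, let $k=d=t$. Every true network in the construction has width one and dimension at most $k-1$, yet the learner faces dimension $\Omega(k\log k)$.

The construction uses a gadget that we call a *slider*. Deleting at most two of its edges sets its middle part to any chosen opinion. A slider carries a fixed bit pattern and writes it onto the group of nodes belonging to that opinion. By permuting $N$ sliders, we write about $N\log N$ bits with $O(N)$ deletions.

*Proof.* Let $N=2^\lambda$ be the power of two with $\kappa/8<N\le\kappa/4$. Then $\lambda\ge1$, $N+1\le\kappa$, and $\log\kappa<\lambda+3\le4\lambda$. The graph consists of *hubs* $z_0,\dots,z_N$ and
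$$u=\lfloor t/(4N)\rfloor\ge t/(8N)$$
disjoint *units* attached to them. Hub $z_i$ will always have label $i$.

(I) *Sliders.* A slider is a directed path through new nodes
$$a_N,a_{N-1},\dots,a_0,b_N,b_{N-1},\dots,b_0,$$
in this order, together with the edges
$$(z_i,a_i),\quad(a_i,z_N),\quad(z_0,b_i),\quad(b_i,z_i)\qquad(0\le i\le N).$$
To *set it to position* $p\in\{0,\dots,N\}$, delete $(a_{p+1},a_p)$ if $p<N$, delete $(b_p,b_{p-1})$ if $p>0$, and put
$$h(a_i)=\begin{cases}N&(i>p),\\ p&(i\le p),\end{cases}\qquad h(b_i)=\begin{cases}p&(i\ge p),\\ 0&(i<p).\end{cases}$$
The remaining path edges join equal labels. Since $i\le h(a_i)\le N$ and $0\le h(b_i)\le i$, labels do not decrease along the edges to and from the hubs. Moreover, for $1\le j\le N$,
$$p\ne j\ \Longrightarrow\ h(b_j)\le j-1,\qquad p\ne j-1\ \Longrightarrow\ h(a_{j-1})\ge j.\tag{2}$$

(II) *Units.* A unit contains *voters* $v_{j,\ell}$ for $1\le j\le N$ and $1\le\ell\le\lambda$, with edges $(z_{j-1},v_{j,\ell})$ and $(v_{j,\ell},z_j)$. For each of the $N$ sets $P\subseteq\{1,\dots,\lambda\}$, it also contains two sliders.

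- The *raising slider* of $P$ has additional edges $(b_j,v_{j,\ell})$ for all $1\le j\le N$ and $\ell\in P$.
- The *lowering slider* of $P$ has additional edges $(v_{j,\ell},a_{j-1})$ for all $1\le j\le N$ and $\ell\notin P$.

A unit has $N\lambda+2N(2N+2)\le7N^2$ nodes. Thus $G$ has at most $N+1+7Nt/4\le t^2$ nodes.

(III) *True networks.* In each unit, choose a bijection $\pi$ from $\{1,\dots,N\}$ to the subsets of $\{1,\dots,\lambda\}$. Set the raising slider of $\pi(j)$ to position $j$ and its lowering slider to position $j-1$. This deletes at most $4Nu\le t$ edges in total. Call the resulting network $G^*$, and put
$$h(v_{j,\ell})=\begin{cases}j&(\ell\in\pi(j)),\\ j-1&(\ell\notin\pi(j)).\end{cases}$$

We check that $h\in\mathcal H(G^*)$. Only the edges between sliders and voters remain to be considered.

- Take an edge $(b_j,v_{j,\ell})$ of the raising slider of $P$. If this slider is at position $j$, then $\ell\in P=\pi(j)$ and both ends have label $j$. Otherwise, (2) gives $h(b_j)\le j-1\le h(v_{j,\ell})$.
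- Take an edge $(v_{j,\ell},a_{j-1})$ of the lowering slider of $P$. If this slider is at position $j-1$, then $\ell\notin P=\pi(j)$ and both ends have label $j-1$. Otherwise, (2) gives $h(a_{j-1})\ge j\ge h(v_{j,\ell})$.

(IV) *Admissibility.* Every non-hub node with label $i$ lies on a cycle of $G^*$ that passes through $z_i$ and otherwise stays in the node's unit. For a slider at position $p$, these cycles are
$$\begin{aligned}
&z_N,a_N,\dots,a_i,z_N&&(i>p),\\
&z_p,a_p,\dots,a_0,b_N,\dots,b_p,z_p,\\
&z_0,b_i,\dots,b_0,z_0&&(i<p).
\end{aligned}$$
For a voter, we use the raising or the lowering slider of $\pi(j)$, respectively:
$$\begin{aligned}
&z_j,a_j,\dots,b_j,v_{j,\ell},z_j&&(\ell\in\pi(j)),\\
&z_{j-1},v_{j,\ell},a_{j-1},\dots,b_{j-1},z_{j-1}&&(\ell\notin\pi(j)).
\end{aligned}$$
Hence the components of $G^*$ are the $N+1$ label classes. They form a chain because $z_{j-1}\to z_j$. As $N+1\le\kappa\le d$, the network is admissible.

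(V) *Counting.* There are $s=uN\lambda$ voters, each with two possible labels. The set of voters that take their higher label determines all the bijections. Therefore $(N!)^u\ge N^{Nu/2}=2^{s/2}$ such sets occur. By Lemma 1(i), the Natarajan dimension is at least
$$s/12\ge t\lambda/96\ge(t\log\kappa)/384.\qquad\square$$

*Example 2.* For $N=2$, a slider has the following labels. The bold entries are those that can force the label of a voter.

| Position | $a_2$ | $a_1$ | $a_0$ | $b_2$ | $b_1$ | $b_0$ |
|---|---|---|---|---|---|---|
| 0 | 2 | 2 | **0** | 0 | 0 | 0 |
| 1 | 2 | **1** | 1 | 1 | **1** | 0 |
| 2 | 2 | 2 | 2 | **2** | 0 | 0 |

*Remark 1.* If $t\ge k\ge8$ and $d\ge k^4$, the bound $(t\log k)/384$ also holds for an acyclic graph. Replace each hub $z_i$ by a directed path $z_i^0,\dots,z_i^u$ with label $i$. In unit number $\tau$, let edges from $z_i$ start at $z_i^{\tau-1}$, and let edges to $z_i$ end at $z_i^\tau$. Within a unit, edges outside the slider paths run only from raising sliders to voters and from voters to lowering sliders, so the graph is acyclic. By (IV), two nodes with the same label are comparable in $G^*$ unless they belong to the same unit. Hence $d^{(k)}(G^*)\le(k-1)(N+1)\cdot7N^2\le k^4$.

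### 5.2 Missing edges

**Proposition 2.** *Let $k,d,r\ge2$ and $n\ge(r+2)^2$. There is a graph $G$ with at most $n$ nodes such that*
$$d_N(\mathcal H(G;d,0,r))\ge\frac{\lfloor r/2\rfloor\log n}{6}.$$

Thus, with two missing edges, no bound depending only on $k$, the number of errors, and the dimension of the true network is possible.

*Proof.* Choose the integer $\lambda$ with $\sqrt n/4<2^\lambda\le\sqrt n/2$. Then $\lambda\ge1$ and $\log n<2(\lambda+2)\le6\lambda$. Take hubs $z_0,z_1$ and $\lfloor r/2\rfloor$ disjoint units. A unit has voters $v_1,\dots,v_\lambda$ and nodes $x_P,y_P$ for every $P\subseteq\{1,\dots,\lambda\}$. Its edges are
$$(x_P,v_\ell)\ \ (\ell\in P),\qquad(v_\ell,y_P)\ \ (\ell\notin P),\qquad(x_P,y_Q)\ \ (P\ne Q).$$
Every node of a unit also has an edge from $z_0$ and an edge to $z_1$. A unit has at most $3\cdot2^\lambda$ nodes, so the total is at most $2+r\sqrt n\le n$.

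In each unit, choose a set $P$ and add the two edges $(z_1,x_P)$ and $(y_P,z_0)$. Give label 1 to $z_1$, $x_P$, the $v_\ell$ with $\ell\in P$, and the $y_Q$ with $Q\ne P$. Give label 0 to $z_0$, $y_P$, the $v_\ell$ with $\ell\notin P$, and the $x_Q$ with $Q\ne P$.

No edge leads from label 1 to label 0. Every unit node with label 1 is reachable from $z_1$ through $x_P$, and every unit node with label 0 reaches $z_0$ through $y_P$. The true network therefore has two components and is admissible. Since the sets $P$ are arbitrary, all binary labelings of the $\lfloor r/2\rfloor\lambda$ voters occur. □

## 6 Dimensions in Incorrect Networks

We now show that, up to a constant factor, no network is worse than these examples.

### 6.1 Important cuts

Let $H$ be a directed graph, and let $\partial Y$ denote the set of edges leaving a node set $Y$. Write $R_H(A,C)$ for the set of nodes reachable from $A$ after deleting the edge set $C$.

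For disjoint node sets $A$ and $B$, we call $C$ an *$(A,B)$-cut* if $R_H(A,C)\cap B=\emptyset$. A cut $C'$ *dominates* $C$ if $|C'|\le|C|$ and $R_H(A,C')\supseteq R_H(A,C)$. A cut is *important* if no other $(A,B)$-cut dominates it.

An important cut $C$ equals $\partial R_H(A,C)$, since the latter dominates it. Every cut is dominated by an important one: among the cuts dominating it, take an inclusion-maximal reachable set $R$, and use $\partial R$.

**Theorem 2.** ([4]; see [8, Chapter 8] for directed edge cuts) *There are at most $4^c$ important $(A,B)$-cuts of size at most $c$.*

The next lemma is an edge version of the key lemma of Anand et al. [1]. We include a proof, which follows their augmenting-path idea.

**Lemma 2.** *Let $C$ be an important $(A,B)$-cut. There is a set $B'\subseteq B$ with $|B'|\le2|C|$ such that $C$ is an important $(A,B'')$-cut whenever $B'\subseteq B''\subseteq B$.*

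*Proof.* Put $R=R_H(A,C)$ and $c=|C|$. If $Y\supseteq R$ is disjoint from $B$ and $|\partial Y|\le c$, then $\partial Y$ dominates $C$. Hence
$$Y\supseteq R,\quad Y\cap B=\emptyset,\quad|\partial Y|\le c\quad\Longrightarrow\quad\partial Y=C.\tag{3}$$
By Menger's theorem, there are $c$ edge-disjoint paths from $R$ to $B$. Put their last nodes in $B'$.

For each $(x,y)\in C$, we add at most one more node to $B'$. If $y\in B$, add $y$. Otherwise, (3) shows that every set containing $R\cup\{y\}$ and avoiding $B$ has more than $c$ outgoing edges. Our paths, viewed as a flow from $R\cup\{y\}$ to $B$ with unit capacities, therefore admit an augmenting path. Add its last node to $B'$. There is now a flow of value $c+1$ from $R\cup\{y\}$ to $B'$.

Suppose that an $(A,B'')$-cut $C'$ dominates $C$, and put $Y=R_H(A,C')$. Then $Y\supseteq R$, $Y\cap B'=\emptyset$, and $|\partial Y|\le c$. By the preceding paragraph, $Y$ contains no head of an edge of $C$. Thus $C\subseteq\partial Y\subseteq C'$, and so $C'=C$. □

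### 6.2 Upper bound and sample complexity

Fix a node set $S$ and a function $g:S\to\mathbb Z$. For $A\subseteq S$, define
$$\langle A\rangle_H=\{v\in S:\text{ some }a\in A\text{ has }g(a)\ge g(v)\text{ and }a\to v\text{ in }H\}.$$
If the opinions exceed $g$ on $A$, then propagation in $H$ makes them exceed $g$ on $\langle A\rangle_H$.

**Proposition 3.** *Fix $H,S,g$, and $A$, and suppose that $g$ takes $q$ distinct values on $A$. As $F$ ranges over sets of at most $t$ edges, the number of distinct sets $\langle A\rangle_{H-F}$ is at most*
$$4^t(q+1)^{2t}\binom{|S|}{\le2t}.$$

The proof replaces $F$ by important cuts, starting with the strongest opinion. A replacement may block a route that a weaker opinion needs. We repair this by restarting the weaker opinion at the head of the blocking edge. Recording which opinion restarts at each edge costs $\log(q+1)$ bits per edge.

*Proof.* Assume $q\ge1$, since otherwise only the empty set occurs. Let $j_1>\dots>j_q$ be the values of $g$ on $A$, let $j_{q+1}=-\infty$, and put
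$$A_i=\{a\in A:g(a)\ge j_i\},\qquad S_i=\{v\in S:j_{i+1}<g(v)\le j_i\}.$$
These sets do not depend on $F$. Now fix $F$, and put $U=\langle A\rangle_{H-F}$, $X_0=\emptyset$, and
$$X_i=R_H(A_i,F),\qquad B_i=(S_i\cup\dots\cup S_q)\setminus U.$$
The $X_i$ increase, the $B_i$ decrease, and $U=\bigcup_i(S_i\cap X_i)$. Consequently, $X_i\cap B_i=\emptyset$. Let $t_i$ be the number of edges of $F$ with tail in $X_i\setminus X_{i-1}$, so that $\sum_it_i\le t$.

(I) *Replacing $F$.* Starting from $Y_0=\emptyset$, we construct node sets $Y_1\subseteq\dots\subseteq Y_q$ and edge sets $C_1,\dots,C_q$ satisfying
$$X_i\subseteq Y_i,\qquad Y_i\cap B_i=\emptyset,\qquad|C_i|\le t_i,\qquad\partial Y_i\subseteq C_1\cup\dots\cup C_i.\tag{4}$$

Suppose that the first $i-1$ steps are done. Let $H_i$ be $H$ with the nodes of $Y_{i-1}$ removed. It contains $B_i$, by (4) and because the $B_i$ decrease. Let $Z_i$ consist of the nodes of $X_i\setminus Y_{i-1}$ that are heads of edges in $C_1\cup\dots\cup C_{i-1}$, and put
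$$A_i'=(A_i\setminus Y_{i-1})\cup Z_i.$$
Let $F_i$ be the set of edges of $H_i$ that leave $X_i\setminus Y_{i-1}$. These edges leave $X_i$, so they belong to $F$. Their tails lie in $X_i\setminus X_{i-1}$, so $|F_i|\le t_i$.

We claim that
$$R_{H_i}(A_i',F_i)=X_i\setminus Y_{i-1}.\tag{5}$$
The left side is contained in the right side by the definitions of $A_i'$ and $F_i$. Conversely, take $x\in X_i\setminus Y_{i-1}$ and a path from $A_i$ to $x$ in $H-F$. This path stays in $X_i$. Its longest final segment outside $Y_{i-1}$ starts either in $A_i$ or at the head of an edge of $\partial Y_{i-1}$. By (4), the segment starts in $A_i'$ in both cases. It avoids $F_i$, which proves (5).

Thus $F_i$ is an $(A_i',B_i)$-cut in $H_i$. Let $C_i$ be an important cut dominating it, and put
$$Y_i=Y_{i-1}\cup R_{H_i}(A_i',C_i).$$
The first three conditions of (4) follow from (5) and the choice of $C_i$. An edge leaving $Y_i$ either leaves $Y_{i-1}$ or belongs to $C_i$, which gives the fourth.

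The first two conditions imply $U=\bigcup_i(S_i\cap Y_i)$. It therefore suffices to count the sequences $Y_1,\dots,Y_q$ that arise.

(II) *Counting the replacements.* We record three pieces of information.

1. The union $K$ of the sets $B_i'$ obtained by applying Lemma 2 to $C_i$ in $H_i$. There are at most $\binom{|S|}{\le2t}$ possibilities.
2. The sizes $|C_1|,\dots,|C_q|$. There are at most $\binom{t+q}{t}\le(q+1)^t$ possibilities.
3. A mark for each cut edge. List the edges of $C_1,C_2,\dots$ in turn, using a fixed order within each cut. Mark an edge $i$ if its head lies in $Z_i$, and 0 if there is no such $i$. This is unambiguous because $Z_i\subseteq Y_i\setminus Y_{i-1}$. We record only the sequence of marks, padded with zeros to length $t$. There are at most $(q+1)^t$ possibilities.

Fix this information. Then $C_1,\dots,C_{i-1}$ determine $Y_{i-1}$, $H_i$, and $A_i'$, by induction on $i$. Since $K\cap U=\emptyset$, the set
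$$K\cap B_i=K\cap(S_i\cup\dots\cup S_q)$$
is also determined. By Lemma 2, $C_i$ is an important $(A_i',K\cap B_i)$-cut in $H_i$. Theorem 2 leaves at most $4^{|C_i|}$ choices for it. Hence each record is shared by at most $4^t$ sequences. □

**Proposition 4.** *Let $k,d\ge2$, $\mu=\min\{k,d\}$, and $s_0=6(d+5t\log\mu)$. For every graph $G$ with $n$ nodes,*

*(i) $d_P(\mathcal H(G;d,t,r))\le s_0+6r\log n$, and*

*(ii) $d_P(\mathcal H(G;d,t,1))<2s_0+2$.*

*Proof.* Fix a set $S$ of size $s$ and a function $g:S\to\{0,\dots,k-2\}$.

(i) Let $G^*$ be admissible, $h\in\mathcal H(G^*)$, and $U=U_g(h)$. Since labels do not decrease along paths, $\langle U\rangle_{G^*}=U$. Choose an inclusion-minimal $A\subseteq U$ with $\langle A\rangle_{G^*}=U$.

No distinct $a,a'\in A$ satisfy both $g(a)\ge g(a')$ and $a\to a'$, because $a'$ could then be removed. Hence the nodes of $A$ lie in distinct components, and those with the same value of $g$ form an antichain. It follows that $|A|\le d^{(k)}(G^*)\le d$. In particular, $g$ takes at most $\mu$ values on $A$.

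Write $G^*=H-F$, where $H$ is $G$ with the missing edges added and $|F|\le t$. There are at most $n^{2r}$ choices of $H$. By Proposition 3 and (1), the number of sets $U_g(h)$ is at most
$$n^{2r}\binom{s}{\le d}4^t(2\mu)^{2t}\binom{s}{\le2t}\le2^{\,2r\log n+2d+8t+2t\log\mu+2s/3}.\tag{6}$$
As $\log\mu\ge1$, this is less than $2^s$ when $s>s_0+6r\log n$.

(ii) Suppose that $s\ge2s_0+2$. Sorting by $g$, split $S$ into sets $S^-$ and $S^+$, each of size greater than $s_0$, such that $g\le\theta$ on $S^-$ and $g\ge\theta$ on $S^+$ for some $\theta$. For each $h$ in the class, fix an admissible $G^*$ with $h\in\mathcal H(G^*)$. Call $h$ *high* if $G^*$ has a missing edge $(x,y)$ with $h(x)>\theta$, and *low* otherwise.

If $h$ is low, a path starting in $U_g(h)\cap S^+$ visits only labels above $\theta$, so it uses no missing edge. Apply the argument of (i) with $S^+$ in place of $S$. It expresses $U_g(h)\cap S^+$ as $\langle A\rangle_{G-F}$ with $|A|\le d$ and $|F|\le t$. The count (6) then applies with $r=0$. Hence some $T^+\subseteq S^+$ differs from $U_g(h)\cap S^+$ for every low $h$.

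If $h$ is high, a path ending in $S^-\setminus U_g(h)$ visits only labels at most $\theta$, so it also uses no missing edge. Reverse all edges, and replace $h$ by $k-1-h$ and $g$ by $k-2-g$. This preserves $d^{(k)}$ and replaces $U_g(h)$ by its complement. The same count shows that some $T^-\subseteq S^-$ differs from $U_g(h)\cap S^-$ for every high $h$.

No $h$ has $U_g(h)=T^-\cup T^+$, so $S$ is not shattered. □

Combining the propositions gives our main result.

**Theorem 3.** *There are absolute constants $C_3,C_4>0$ with the following property. Let $k,d\ge2$, $t,r\ge0$, and $0<\varepsilon,\delta\le1/100$, and put*
$$\Phi=d+t\log\min\{k,d\}+\lfloor r/2\rfloor\log n.$$
*Every graph $G$ with $n$ nodes satisfies*
$$m_L(\mathcal H(G;d,t,r);\varepsilon,\delta)\le C_4\frac{\Phi+\log(1/\delta)}{\varepsilon}.$$
*If $n\ge(d+t+r)^2$, some graph $G$ with $n$ nodes satisfies*
$$m_L(\mathcal H(G;d,t,r);\varepsilon,\delta)\ge C_3\frac{\Phi+\log(1/\delta)}{\varepsilon}.$$

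For $t=r=0$, this is what one obtains by combining [15] with [2]. The terms in $t$ and $r$ give the worst-case cost of not knowing the network exactly.

*Proof.* Proposition 4 gives $d_P=O(\Phi)$. Here we use part (ii) for $r=1$, and part (i) with $r\le3\lfloor r/2\rfloor$ otherwise. The upper bound follows from Lemma 1(ii) and Theorem 1.

For the lower bound, we have the following graphs, each with at most $n$ nodes.

- The graph of $d$ isolated nodes gives $d_N=d\ge2$.
- For $t\ge1$, put $\kappa=\min\{k,d,t\}$. Proposition 1 gives $d_N\ge(t\log\kappa)/384$ if $\kappa\ge8$, and Example 1 gives the same bound if $\kappa<8$.
- For $r\ge2$, Proposition 2 gives $d_N\ge(\lfloor r/2\rfloor\log n)/6$.

For $t\ge1$, we also have
$$t\log\min\{k,d\}\le t\log\min\{k,d,t\}+d.\tag{7}$$
Indeed, if the two minima differ, the second is $t$, and $t\log(d/t)\le d$. Hence the best of these graphs has $d_N=\Omega(\Phi)$.

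To obtain exactly $n$ nodes, join each additional node in both directions to a fixed old node, and keep these edges in the true networks. The partial order of components is unchanged. Theorem 1 completes the proof. □

### 6.3 Agents that pass on false opinions

Suppose now that $G$ is correct, but the agents in an unknown set $Q$ may send arbitrary opinions. The constraints that remain are those of the graph $G^Q$, obtained by deleting every edge with tail in $Q$. Let $\mathcal H'(G;d,t)$ be the union of $\mathcal H(G^Q)$ over all $Q$ with $|Q|\le t$ and $d^{(k)}(G^Q)\le d$. The nodes of $Q$ form an antichain in $G^Q$, so we may assume $t\le d$.

**Theorem 4.** *Let $k,d\ge2$, $0\le t\le d$, and $0<\varepsilon,\delta\le1/100$. With the maximum taken over all finite graphs,*
$$\max_G\ m_L(\mathcal H'(G;d,t);\varepsilon,\delta)=\Theta\left(\frac{d+t\log\min\{k,d\}+\log(1/\delta)}{\varepsilon}\right).$$

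*Proof.* For the upper bound, form a graph $H$ by giving each node $v$ a new node $v'$ and an edge $(v,v')$, and replacing each original edge $(v,w)$ by $(v',w)$. Reachability among the original nodes is the same in $G^Q$ as in $H-\{(v,v'):v\in Q\}$. The proof of Proposition 4(i), with this single choice of $H$, gives $d_P\le s_0$. Now apply Lemma 1(ii) and Theorem 1.

For the lower bound, isolated nodes again give $d_N=d$. Put $t'=\lfloor t/2\rfloor$. If $\min\{k,t'\}<8$, then $t\log\min\{k,d\}=O(d)$, so this suffices.

Otherwise, use the graph of Proposition 1 with both $d$ and $t$ replaced by $t'$. Subdivide every edge of every slider path with a new node, and give that node the label of its predecessor. Instead of deleting an edge, put its new node in $Q$. A new node outside $Q$ joins the component of its predecessor, and a node in $Q$ forms one additional component. Thus $G^Q$ has at most $2t'\le d$ components. The voters have the same labelings as before, so
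$$d_N\ge\frac{t'\log\min\{k,t'\}}{384}.$$
The result follows from (7) applied to $t'$, the inequality $t\le3t'$, and Theorem 1. □

## 7 Conclusion

We determined how far the dimension bound for multi-value opinions extends to incorrectly known networks. In the worst case over sufficiently large networks, each spurious edge adds order $\log\min\{k,d\}$ to the dimension, and each pair of missing edges adds order $\log n$. The first cost grows with the number of opinions and is invisible in the binary model. Up to $d$ agents who pass on false opinions have the same cost as spurious edges.

Our lower bounds concern specially constructed networks. It remains open to describe the dimension of $\mathcal H(G;d,t,r)$ for each individual $G$ by a simple graph parameter, and to decide whether the bound of Theorem 3 can be attained in polynomial time.

## References

1. Anand, A., Lee, E., Li, J., Saranurak, T.: All-subsets important separators with applications to sample sets, balanced separators and vertex sparsifiers in directed graphs. arXiv:2504.20027 (2025)
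2. Asilis, J., Høgsgaard, M.M., Velegkas, G.: Understanding aggregations of proper learners in multiclass classification. In: Proceedings of ALT-2025. arXiv:2410.22749 (2025)
3. Blum, A., Lafferty, J., Rwebangira, M., Reddy, R.: Semi-supervised learning using randomized mincuts. In: Proceedings of ICML-2004 (2004)
4. Chen, J., Liu, Y., Lu, S.: An improved parameterized algorithm for the minimum node multiway cut problem. Algorithmica **55**, 1–13 (2009)
5. Chen, J., Liu, Y., Lu, S., O'Sullivan, B., Razgon, I.: A fixed-parameter algorithm for the directed feedback vertex set problem. Journal of the ACM **55**(5) (2008)
6. Chistikov, D., Estrada, L., Paterson, M., Turrini, P.: On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033 (2026)
7. Conitzer, V., Panigrahi, D., Zhang, H.: Learning opinions in social networks. In: Proceedings of ICML-2020. pp. 2122–2132 (2020)
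8. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)
9. Daniely, A., Sabato, S., Ben-David, S., Shalev-Shwartz, S.: Multiclass learnability and the ERM principle. Journal of Machine Learning Research **16**, 2377–2404 (2015)
10. Eisenstat, D., Angluin, D.: The VC dimension of $k$-fold union. Information Processing Letters **101**, 181–184 (2007)
11. Feige, U., Mahdian, M.: Finding small balanced separators. In: Proceedings of STOC-2006 (2006)
12. Kleinberg, J.: Detecting a network failure. Internet Mathematics **1**, 37–56 (2003)
13. Marx, D.: Parameterized graph separation problems. Theoretical Computer Science **351**, 394–406 (2006)
14. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)
15. Shinoda, M., Sakurai, Y., Oyama, S.: Sample complexity of learning multi-value opinions in social networks. In: Proceedings of PRIMA-2022 (2022)
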